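\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Explicit Deductibles and Stop-Loss Optimality in Distributionally Robust Reinsurance with Known Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal reinsurance when only the mean and variance of a nonnegative loss are known. For robust optimized certainty equivalents (ROCE), Xie, Hu and Mao reduced the stop-loss version of this problem to a nested program over three-point distributions. We go from this reduction to explicit solutions, without restricting the contract to be a stop-loss. For every law-invariant coherent risk measure, a stop-loss is optimal among all contracts with nondecreasing retention once the coefficient of variation is below an explicit threshold. The optimal deductible then minimizes a convex function of one variable. For ROCE generated by a compact convex family of positively homogeneous losses, no threshold is needed, and we give a closed-form saddle point with a two-point distribution. This solves the expectile problem, previously treated numerically. For a single, arbitrary loss function, we again prove stop-loss optimality. Counterexamples show that the first result fails if either coherence or the threshold is removed. Finally, for a general ROCE we show that the original worst-case problem needs four support points, and never more.

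\medskip
\noindent\emph{MSC2020 subject classification}: 91G05, 91G70, 90C47
\end{abstract}

\section{Introduction}

The theory of optimal reinsurance starts from the results of \citet{B60} and \citet{A63} that, under an expected value premium, the best contract is a stop-loss $I_d(x)=(x-d)_+$. The conclusion extends to all preferences that respect second-order stochastic dominance \citep{GS96}, provided that the distribution $F$ of the loss $X$ is known. With a risk measure $\rho$ and a safety loading $\theta>0$, the insurer evaluates a contract $I$ by
\[
J(I,F)=\rho^F\big(X-I(X)\big)+(1+\theta)\E^F[I(X)].
\]
Suppose instead, in the spirit of \citet{S58}, that the insurer knows only the mean $\mu>0$ and the standard deviation $\sigma>0$. Let $S(\mu,\sigma)$ be the set of distributions on $\R_+$ with these moments. The distributionally robust problem is
\begin{equation}\label{eq:main}
\min_I V(I),\qquad V(I):=\sup_{F\in S(\mu,\sigma)}J(I,F).
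\end{equation}
We write $\mathcal I$ for the measurable contracts with $0\le I(x)\le x$, and $\mathcal I_\uparrow$ for those whose retention $R(x)=x-I(x)$ is nondecreasing. The class $\mathcal I_\uparrow$ contains all incentive-compatible contracts. The deductible $d=\infty$ means no reinsurance.

Earlier work on \eqref{eq:main} minimizes over stop-loss contracts. \citet{LM22} found the optimal deductible for Value-at-Risk and Conditional Value-at-Risk (CVaR). For expectiles, \citet{XLMZ23} reduced the inner problem to three-point distributions and solved the resulting program numerically. \citet{XHM26} unified the CVaR and expectile cases through the ROCE, a supremum of the optimized certainty equivalents (OCE) of \citet{BT86} over a family $\Gamma$ of loss functions. Their Theorem 1 states that
\begin{equation}\label{eq:XHM}
V(I_d)=\sup_{\ell\in\Gamma}\,\inf_{t\in\R}\,\sup_{F\in S_3(\mu,\sigma)}
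\E^F\big[t+\ell(X\wedge d-t)+(1+\theta)(X-d)_+\big],
\end{equation}
where $S_n(\mu,\sigma)$ consists of the members of $S(\mu,\sigma)$ supported on at most $n$ points. They deduce a closed form for mean-CVaR. In general, finding the deductible from \eqref{eq:XHM} takes four nested optimizations, and the formula does not say whether another contract would do better.

Several neighbouring results are relevant. \citet{L18} computed worst-case law-invariant coherent risk measures from two moments, without reinsurance. \citet{CLY24} treated distortion risk measures of stop-loss and limited losses, and \citet{LMV25} solved the newsvendor problem for coherent distortions. \citet{LPST26} and \citet{GLWZ26} characterize worst-case distributions for a fixed distortion. General contracts have been studied for maxmin expected utility \citep{BBG23} and for a fixed distortion over transport balls \citep{BJ25,JZZ26}. For a fixed concave distortion, $J$ is concave in $F$, so a minimax theorem leads back to a problem with known distribution. Taking a supremum over distortions or loss functions destroys this concavity in general.

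Our contributions are as follows.
\begin{enumerate}
\item Theorem \ref{th:coh} covers every law-invariant coherent risk measure, whether or not it is an ROCE. When $\mu/\sigma$ exceeds an explicit threshold, it solves \eqref{eq:main} over $\mathcal I_\uparrow$, and the solution is a stop-loss. The proof uses no minimax theorem.
\item Theorem \ref{th:closed} covers all compact convex families of positively homogeneous losses and all $\mu,\sigma,\theta$. It solves \eqref{eq:main} over $\mathcal I$ in closed form, with a least favourable distribution on two points. Expectiles are a special case (Corollary \ref{co:exp}).
\item Theorem \ref{th:oce} proves stop-loss optimality for every OCE and eliminates $d$ from the optimization. It lowers three points to two for a class containing every OCE example of \citet{XHM26}.
\item Theorem \ref{th:four} gives the exact number of support points needed in $\sup_FJ(I_d,F)$ for a general ROCE.
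\end{enumerate}
We do not obtain an explicit optimal contract for every ROCE. Example \ref{ex:fail} shows that in this generality stop-loss contracts need not be optimal.

Section \ref{sec:rm} fixes the risk measures. Sections \ref{sec:coh} and \ref{sec:gen} treat coherent risk measures and general loss functions, respectively. Section \ref{sec:num} contains numerical examples and counterexamples. The proofs are collected in the Appendix.

\section{Coherent risk measures and ROCE}\label{sec:rm}

Risk measures are applied to nonnegative integrable losses $Y$ and may take the value $+\infty$. We write $F_Y^{-1}$ for the quantile function and $y_-=(-y)_+$. Integrals without limits are Lebesgue integrals over $(0,1)$.

\begin{definition}
A \emph{centered spectrum} is a nondecreasing function $z:(0,1)\to[-1,\infty)$ with $\int z=0$. A \emph{law-invariant coherent risk measure} is a functional
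\begin{equation}\label{eq:kus}
\rho(Y)=\E[Y]+\sup_{z\in\mathcal Z}\int z\,F_Y^{-1},
\end{equation}
where $\mathcal Z$ is a nonempty set of centered spectra.
\end{definition}

Formula \eqref{eq:kus} is the representation of \citet{K01}, which we take as the definition.

\begin{definition}[\citealp{XHM26}]
Let $\Gamma$ be a set of nondecreasing convex functions $\ell:\R\to\R$ with $\inf\ell'<1<\sup\ell'$, where $\ell'$ is the right derivative. The associated \emph{ROCE} is
\[
\rho(Y)=\sup_{\ell\in\Gamma}\,\inf_{t\in\R}\big\{t+\E[\ell(Y-t)]\big\}.
\]
It is an \emph{OCE} if $\Gamma$ has one element.
\end{definition}

The positively homogeneous loss functions are $\ell_{a,b}(y)=y+ay_-+by_+$ with $0<a\le1$ and $b>0$. By the formula of \citet{RU00}, their OCE is
\[
\rho_{a,b}(Y)=(1-a)\E[Y]+a\,\CVaR_{\pi}(Y),\qquad \pi=\frac b{a+b}.
\]
Its centered spectrum $z_{a,b}$ equals $-a$ on $(0,\pi)$ and $b$ on $[\pi,1)$, and $\int z_{a,b}^2=ab$. When $ab=0$ we put $\rho_{a,b}=\E$. For $C\subset[0,1]\times\R_+$, let
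\[
\rho_C=\sup_{(a,b)\in C}\rho_{a,b}.
\]

\begin{example}\label{ex:C}
(i) A singleton $C$ gives mean-CVaR, and gives CVaR if $a=1$.

(ii) Let $\beta\in(1/2,1)$ and $\nu=\beta/(1-\beta)$. The expectile $e_\beta$ equals $\rho_C$ for the segment $C=\{(a,b)\in\R_+^2:\nu a+b=\nu-1\}$. See \citet[Proposition 9]{BKMG14} and \citet[Example 1]{XHM26}.
\end{example}

The two-point members of $S(\mu,\sigma)$ are the distributions
\[
F_r=\Big[\mu-\sigma r,\ \frac1{1+r^2};\ \ \mu+\frac\sigma r,\ \frac{r^2}{1+r^2}\Big],\qquad 0<r\le\frac\mu\sigma,
\]
where each support point is followed by its probability.

\section{Robust reinsurance under coherent risk measures}\label{sec:coh}

\subsection{Reformulation}

Let $\rho$ be given by \eqref{eq:kus}. If $z\le\theta$ for all $z\in\mathcal Z$, then $\rho(I(X))\le(1+\theta)\E[I(X)]$. By subadditivity, buying no reinsurance is then optimal under every $F$. We therefore consider the opposite case.

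For $z\in\mathcal Z$, let $p_z$ be the Lebesgue measure of $\{z\le\theta\}$. For $0\le p\le p_z$, define
\[
w_{z,p}=z\ \text{ on }(0,p),\qquad w_{z,p}=\theta\ \text{ on the rest of }(0,1).
\]
Let $\mathcal W$ be the set of all these functions. Each is nondecreasing with values in $[-1,\theta]$. Put
\[
m(w)=\int w,\qquad s(w)=\Big(\int w^2-m(w)^2\Big)^{1/2},\qquad
\psi(\delta)=\sup_{w\in\mathcal W}\big\{s(w)-\delta\,m(w)\big\}.
\]
The function $\psi$ is finite and convex on $\R$, and it does not depend on $\mu$ or $\sigma$.

\begin{theorem}\label{th:coh}
Let $\rho$ be a law-invariant coherent risk measure such that $p_z<1$ for some $z\in\mathcal Z$. Then $\psi$ has a minimizer $\delta^*$, and $v:=\psi(\delta^*)\in(0,\sqrt\theta\,]$. If
\begin{equation}\label{eq:cv}
\frac\mu\sigma>\frac{2(1+\theta)}{v},
\end{equation}
then $d^*=\mu+\sigma\delta^*$ is positive and
\[
\min_{I\in\mathcal I_\uparrow}V(I)=V(I_{d^*})=\mu+\sigma v .
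\]
\end{theorem}

Condition \eqref{eq:cv} keeps $d^*$ and the test distributions in the proof nonnegative. We do not claim that its constant is the best possible, but Example \ref{ex:fail} shows that some condition is necessary.

\subsection{Closed-form solution for convex families}

For $\rho_C$ with $C$ convex, both \eqref{eq:cv} and the monotonicity of the retention can be dropped. Let $C\subset[0,1]\times\R_+$ be compact and convex and contain a point with $ab>0$. Let $\bar b$ be the largest second coordinate in $C$. For $0\le b\le\bar b$, define
\[
A(b)=\max\{a:(a,b')\in C,\ b'\ge b\},\qquad
G(b)=\min\big\{\sigma\sqrt{bA(b)},\ \mu b\big\}.
\]
The function $A$ is nonincreasing, concave and upper semicontinuous. Hence $G$ has a smallest maximizer $b_0$, and both $b_0$ and $A(b_0)$ are positive.

\begin{theorem}\label{th:closed}
Let $\rho=\rho_C$ with $C$ as above, and let $\mu,\sigma,\theta>0$ be arbitrary. Put $b^*=\min\{\theta,b_0\}$ and $r=\min\{\sqrt{A(b^*)/b^*},\,\mu/\sigma\}$. Define $d^*$ as follows.
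\begin{itemize}
\item[(i)] If $\theta\ge b_0$, then $d^*=\infty$.
\item[(ii)] If $\theta<b_0$ and $\theta\mu^2\le\sigma^2A(\theta)$, then $d^*=0$.
\item[(iii)] If $\theta<b_0$ and $\theta\mu^2>\sigma^2A(\theta)$, then
\[
d^*=\mu+\sigma\,\frac{1+\lambda-(1-\lambda)r^2}{2r},\qquad
\lambda=-\frac{\theta A'(\theta)}{A(\theta)},
\]
where $A'$ is the right derivative.
\end{itemize}
Then, for all $F\in S(\mu,\sigma)$ and all $I\in\mathcal I$,
\begin{equation}\label{eq:saddle}
J(I_{d^*},F)\le\mu+G(b^*)\le J(I,F_r).
\end{equation}
Thus $(I_{d^*},F_r)$ is a saddle point, and $\min_{I\in\mathcal I}V(I)=\mu+G(b^*)$.
\end{theorem}

In case (iii), the proof shows that $0\le\lambda<1$. The deductible lies a fraction $\lambda$ of the way from the midpoint of the two support points of $F_r$ to the upper one. For a singleton $C$ we have $\lambda=0$, which gives the deductibles of \citet{LM22} for CVaR and of \citet{XHM26} for mean-CVaR.

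\subsection{Examples}

\begin{corollary}[Expectiles]\label{co:exp}
Let $\rho=e_\beta$ with $\beta\in(1/2,1)$ and $\nu=\beta/(1-\beta)$. Put
\[
\theta_0=\frac{(\nu-1)\sigma^2}{\sigma^2+\nu\mu^2},\qquad
\theta_1=\max\Big\{\theta_0,\frac{\nu-1}2\Big\}.
\]
The following stop-loss contract is optimal in $\mathcal I$.
\begin{itemize}
\item[(i)] If $\theta\le\theta_0$, then $d^*=0$, with value $(1+\theta)\mu$.
\item[(ii)] If $\theta_0<\theta<\theta_1$, then the value is $\mu+\sigma\sqrt{\theta(\nu-1-\theta)/\nu}$, and
\[
d^*=\mu+\frac\sigma2\sqrt{\frac{\nu\theta}{\nu-1-\theta}}
\left(\frac{\nu-1}{\nu-1-\theta}-\frac{\nu-1-2\theta}{\nu\theta}\right).
\]
\item[(iii)] If $\theta\ge\theta_1$, then $d^*=\infty$, with value $\mu+\sigma\sqrt{\theta_1(\nu-1-\theta_1)/\nu}$.
\end{itemize}
\end{corollary}

The function $\psi$ can also be minimized explicitly for any spectral risk measure.

\begin{corollary}[Spectral risk measures]\label{co:spec}
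Let $\mathcal Z=\{z\}$ with $p_z<1$, and let $p_0\in(0,p_z)$ solve $\int_{p_0}^1z=\theta(1-p_0)$. Then Theorem \ref{th:coh} holds with
\[
v=\Big(\int_0^{p_0}z^2+\theta^2(1-p_0)\Big)^{1/2},\qquad
\delta^*=\frac{\theta+z(p_0)}{2v}.
\]
\end{corollary}

\section{Robust reinsurance under general loss functions}\label{sec:gen}

\subsection{Reformulation for a single loss function}

Let $\Gamma=\{\ell\}$. Choose $y_\theta$ at which $1+\theta$ is a subgradient of $\ell$. If there is no such point, then $\ell'<1+\theta$ everywhere, and we put $y_\theta=\infty$. Define
\[
\ell_\theta(y)=\ell(y\wedge y_\theta)+(1+\theta)(y-y_\theta)_+,\qquad
\Phi(t)=t+\sup_{F\in S(\mu,\sigma)}\E^F[\ell_\theta(X-t)].
\]
The function $\ell_\theta$ is convex, with derivative $\min\{\ell',1+\theta\}$.

\begin{theorem}\label{th:oce}
Let $\rho$ be the OCE of $\ell$, and let $\mu,\sigma,\theta>0$ be arbitrary.
\begin{itemize}
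\item[(i)] The convex function $\Phi$ has a minimizer $t^*$. The deductible $d^*=t^*+y_\theta$ lies in $[0,\infty]$, and $\min_{I\in\mathcal I}V(I)=V(I_{d^*})=\Phi(t^*)$.
\item[(ii)] Suppose that, for some $y_0\in(-\infty,\infty]$, $\ell'$ is convex on $(-\infty,y_0)$ and concave on $(y_0,\infty)$. Then
\[
\Phi(t)=t+\sup_{0<r\le\mu/\sigma}
\frac{\ell_\theta(\mu-\sigma r-t)+r^2\ell_\theta(\mu+\sigma/r-t)}{1+r^2}.
\]
\end{itemize}
\end{theorem}

Part (i) adapts the pointwise argument behind Arrow's theorem. Part (ii) rests on a half-line version of the two-point support property in \citet{P07}. It applies to mean-CVaR, to the entropic risk measure, and to all monotone HARA losses, for which $\ell'(y)=(1-y/\gamma)_+^{-\gamma}$ with $\gamma<0$. For the last two, \citet[Corollary 3]{XHM26} minimize over $(d,t)$ a constrained maximum in six variables. Here there is one variable at each level, and the outer problem is convex.

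\subsection{Support size for a general ROCE}

In \eqref{eq:XHM}, the restriction to three points is made inside the infimum over $t$. It cannot be moved outside.

\begin{theorem}\label{th:four}
For every ROCE and every $d\in[0,\infty)$,
\[
V(I_d)=\sup_{F\in S_4(\mu,\sigma)}J(I_d,F).
\]
The statement is false with $S_3$ in place of $S_4$, even for an OCE.
\end{theorem}

\section{Numerical examples}\label{sec:num}

Take the expectile with $\beta=0.9$, and let $\mu=15$ and $\theta=0.2$. For $\sigma<15\sqrt{3/13}\approx7.21$, Corollary \ref{co:exp} gives $d^*\approx15-0.768\sigma$, with value about $15+0.416\sigma$. For larger $\sigma$, full reinsurance is optimal, with value $18$.

The next example shows that Theorem \ref{th:coh} needs both coherence and a condition such as \eqref{eq:cv}. It also shows that Theorem \ref{th:closed} needs both convexity of the family and homogeneity of the losses.

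\begin{example}[Stop-loss contracts can be suboptimal]\label{ex:fail}
Let $\theta=1/2$, $\sigma=1$ and $\rho=\max\{\rho_1,\rho_2\}$, where $\rho_2=\rho_{a,b}$ with $(a,b)=(0.13,0.52)$. Consider two settings.
\begin{itemize}
\item[(a)] $\mu=1$ and $\rho_1=\rho_{1,1/4}=\CVaR_{1/5}$. Then $\rho$ is a coherent ROCE.
\item[(b)] $\mu\ge1$ is arbitrary and $\rho_1(Y)=\E[Y]+1/4$. Then $\rho$ is the ROCE of the convex family $\{\ell_{\tau a,\tau b}+(1-\tau)/4:0<\tau\le1\}$.
\end{itemize}
Write $J_i$ and $V_i$ for the objectives under $\rho_i$, so that $V=\max\{V_1,V_2\}$.

If $d\ge\mu+2$, then $I_d$ pays nothing under $F_{1/2}$, and $J_2(I_d,F_{1/2})=\mu+0.26$. If $d<\mu+2$, take $F=[\mu-1,\frac15;\ \mu,\frac34;\ \mu+4,\frac1{20}]\in S(\mu,1)$. Then $U:=\E^F[(X-d)_+]\ge0.1$, and $J_1(I_d,F)-\mu$ equals $\frac14+\frac U4$ in (a) and $\frac14+\frac U2$ in (b). Hence
\[
V(I_d)\ge\mu+0.26\qquad\text{for all }d\in[0,\infty].
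\]

Now apply Theorem \ref{th:closed}(iii) to $\rho_2$ alone. It gives $d_2>\mu$ with $V_2(I_{d_2})=\mu+\sqrt{0.065}<\mu+0.26$. By the Cauchy--Schwarz inequality, $V_2(I_\infty)\le\mu+\sqrt{ab}=\mu+0.26$. Since $V_2$ is convex, the contract $I=I_{d_2}/50$ satisfies $V_2(I)<\mu+0.26$.

Moreover, $\E^F[I(X)]\le\E^F[(X-\mu)_+]/50\le0.01$ for all $F\in S(\mu,1)$. In both settings $J_1(I,F)\le\mu+\frac14+\frac12\E^F[I(X)]\le\mu+0.255$, where in (a) we use $\rho_1(Y)\le\frac54\E[Y]$. Thus $V(I)<\mu+0.26$, and the incentive-compatible contract $I$ beats every stop-loss.
\end{example}

\appendix
\section*{Appendix}

\subsection*{EC.1 Proofs for Section \ref{sec:coh}}

Let $I\in\mathcal I_\uparrow$ have retention $R$, and let $F\in S(\mu,\sigma)$ have quantile function $q$. Then $R(q)$ is almost everywhere the quantile function of $R(X)$, so
\begin{equation}\label{eq:J}
J(I,F)=\mu+\theta\int I(q)+\sup_{z\in\mathcal Z}\int z\,R(q).
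\end{equation}
We begin with an upper bound for stop-loss contracts and a lower bound for all contracts. Without reinsurance, the use of the Cauchy--Schwarz inequality and its equality case gives the bound of \citet{L18}.

\begin{lemma}\label{le:up}
If $d=\mu+\sigma\delta\in[0,\infty)$, then $V(I_d)\le\mu+\sigma\psi(\delta)$.
\end{lemma}

\begin{proof}
Fix $F$ and $z$. Let $p$ be the smaller of $p_z$ and the measure of $\{q\le d\}$, and let $w=w_{z,p}$. Almost everywhere,
\[
\theta(q-d)_++z\,(q\wedge d-d)\le w\,(q-d).
\]
Indeed, equality holds on $(0,p)$ and wherever $q>d$. At almost every other point, $q\le d$ and $z>\theta=w$. Integrating, and using $\int z=0$ and the Cauchy--Schwarz inequality, we get
\[
\theta\int(q-d)_++\int z\,(q\wedge d)\le\int w\,(q-\mu)-\sigma\delta\,m(w)\le\sigma\big(s(w)-\delta\,m(w)\big).
\]
The claim follows from \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{le:low}
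Let $w\in\mathcal W$, $m=m(w)$ and $s=s(w)>0$. Suppose that $q:=\mu+\sigma(w-m)/s\ge0$, and put $u=(\theta-m)/s$. Then every $I\in\mathcal I_\uparrow$ satisfies
\[
V(I)\ge\mu+\sigma s-m\big(R(\mu+\sigma u)-\mu\big).
\]
\end{lemma}

\begin{proof}
Write $w=w_{z,p}$ and $\bar q=\mu+\sigma u$. The function $q$ is almost everywhere the quantile function of some $F\in S(\mu,\sigma)$, and $q=\bar q$ wherever $w\ne z$. Hence
\[
\int z\,R(q)=\int z\,\big(R(q)-R(\bar q)\big)=\int w\,\big(R(q)-R(\bar q)\big).
\]
Substituting $R(q)=q-I(q)$ and using \eqref{eq:J} gives
\[
J(I,F)\ge\mu+\int wq-mR(\bar q)+\int(\theta-w)I(q).
\]
The last integral is nonnegative, and $\int wq=\mu m+\sigma s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coh}]
Take $z$ with $p_z<1$. The map $p\mapsto m(w_{z,p})$ is continuous, equals $\theta$ at $0$, and is negative at $p_z$. Hence $\psi(\delta)\to\infty$ as $|\delta|\to\infty$, and a minimizer exists. The map also vanishes at some $p\in(0,1)$. There $s(w_{z,p})>0$, so $v>0$.

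Every $w\in\mathcal W$ satisfies $(w+1)(w-\theta)\le0$, and so
\[
s(w)\le\frac{\theta+\int w^2}{2\sqrt\theta}\le\sqrt\theta+\frac{\theta-1}{2\sqrt\theta}\,m(w).
\]
Thus $v\le\sqrt\theta$. The choice $w\equiv\theta$ gives $\delta^*\ge-v/\theta\ge-1/v$, so $d^*>0$ by \eqref{eq:cv}. Lemma \ref{le:up} now gives $V(I_{d^*})\le\mu+\sigma v$.

Suppose that $V(I)<\mu+\sigma v$ for some $I\in\mathcal I_\uparrow$. Choose $c\in(0,v)$ with
\[
V(I)\le\mu+\sigma c,\qquad \mu/\sigma\ge2(1+\theta)/c.
\]
For $x\ge0$, put $T(x)=(R(\mu+\sigma x)-\mu)/\sigma$. Then $T$ is nondecreasing and $T(x)\le x$. For $w\in\mathcal W$ we use the letters $m,s,u$ as in Lemma \ref{le:low}. Since $w-m\ge-(1+\theta)$, that lemma applies whenever $s\ge c/2$. Therefore
\begin{equation}\label{eq:star}
s\ge c/2\quad\Longrightarrow\quad s\le c+m\,T(u).
\end{equation}
Set
\[
\delta=\max\Big\{T\Big(\frac\theta c\Big),\,-\frac c{2\theta}\Big\}\le\frac\theta c .
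\]
We derive a contradiction from $\psi(\delta)>c$ in three steps.

\emph{Step 1. Every $w=w_{z,p}$ with $m<0$ satisfies}
\begin{equation}\label{eq:step1}
s\le c\Big(1+\frac{|m|}{2\theta}\Big).
\end{equation}
Choose $p_0\in(0,p)$ with $m(w_{z,p_0})=0$, and put $s_0=s(w_{z,p_0})$. Either $s_0<c/2$ or \eqref{eq:star} applies, and in both cases $s_0\le c$. The average of $z$ over $(0,p_0)$ is $-\kappa$, where $\kappa=\theta(1-p_0)/p_0$. Hence $z\ge-\kappa$ on $(p_0,p)$. By Jensen's inequality, $s_0^2\ge p_0\kappa^2+(1-p_0)\theta^2=\kappa\theta$. Since $|m|=\int_{p_0}^p(\theta-z)$ and the integrand is nonnegative,
\[
s^2\le\int w^2=s_0^2-\int_{p_0}^p(\theta-z)(\theta+z)\le s_0^2+\kappa|m|\le c^2\Big(1+\frac{|m|}\theta\Big).
\]
This implies \eqref{eq:step1}.

\emph{Step 2. There is $w\in\mathcal W$ with}
\begin{equation}\label{eq:step2}
s>c+\delta m\qquad\text{and}\qquad s\ge c/2 .
\end{equation}
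As $\psi(\delta)>c$, there is $z$ for which the continuous function $p\mapsto s(w_{z,p})-\delta\,m(w_{z,p})$ has a maximum larger than $c$ on $[0,p_z]$. Let $p$ be its smallest maximizer, and let $w=w_{z,p}$. The first inequality in \eqref{eq:step2} holds. If $m\ge0$, then $\delta m\ge-c/2$, because $m\le\theta$. If $m<0$ and $\delta\le0$, then $\delta m\ge0$. In these cases the second inequality follows from the first.

Suppose that $m<0<\delta$. Then $0<p<1$ and $s>0$. For $p'\in(0,p)$, put $s'=s(w_{z,p'})$ and
\[
\eta=m(w_{z,p'})-m=\int_{p'}^p(\theta-z).
\]
We have $\eta>0$, since otherwise $p'$ would also be a maximizer. Optimality of $p$ gives $s'\le s+\delta\eta$, while
\[
s'^2-s^2=\int_{p'}^p(\theta^2-z^2)-2m\eta-\eta^2\ge\eta\big(\theta+z(p')-2m-\eta\big).
\]
Combine the two bounds, divide by $\eta$, and let $p'\uparrow p$. This yields $\theta+z(p-)-2m\le2s\delta$.

The function $x=(w-m)/s$ therefore satisfies $x\le u$ and $x+u\le2\delta$ on $(0,p)$, and $x=u$ elsewhere. So $(u-x)(u+x-2\delta)\le0$. Since $\int x=0$ and $\int x^2=1$, integration gives $u^2-2\delta u-1\le0$. Hence $u\le\delta+\sqrt{1+\delta^2}$, and $1+u\delta\le2(1+\delta^2)$. Using $\theta\ge c\delta$, we obtain
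\[
2(1+\delta^2)\,s\ge(1+u\delta)\,s=s-\delta m+\theta\delta>c+\theta\delta\ge c\,(1+\delta^2).
\]
This proves \eqref{eq:step2}.

\emph{Step 3. Contradiction.}
For the $w$ of Step 2, \eqref{eq:star} and \eqref{eq:step2} give
\begin{equation}\label{eq:contra}
m\,\big(T(u)-\delta\big)>0 .
\end{equation}
In particular, $m\neq0$. If $m>0$, then $s>c+\delta m\ge c(1-m/\theta)$. So $u\le\theta/c$ and $T(u)\le\delta$, contradicting \eqref{eq:contra}.

If $m<0$, then \eqref{eq:step1} gives $u=(\theta+|m|)/s\ge\theta/c$. Comparing \eqref{eq:step1} with \eqref{eq:step2} also gives $\delta>-c/(2\theta)$. Hence $\delta=T(\theta/c)\le T(u)$, again contradicting \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closed}]
Points of $C$ with $ab=0$ do not affect $\rho_C$, so we take $\mathcal Z=\{z_{a,b}:(a,b)\in C,\ ab>0\}$. Note that $G(b^*)=\sigma b^*r$.

\emph{The right inequality in \eqref{eq:saddle}.}
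Choose $(a,b)\in C$ with $a=A(b^*)$ and $b\ge b^*$. Let $X\sim F_r$ and $Z=b^*r(X-\mu)/\sigma$. Then $\E[Z]=0$, and $Z$ takes the values $-b^*r^2\ge-a$ and $b^*\le\min\{b,\theta\}$. Thus $\ell_{a,b}(y)\ge(1+Z)y$ for all $y$, and so $\rho(Y)\ge\E[(1+Z)Y]$. For every $I\in\mathcal I$,
\[
J(I,F_r)\ge\mu+\E[ZX]+\E[(\theta-Z)I(X)]\ge\mu+\sigma b^*r .
\]

\emph{The left inequality in cases (i) and (ii).}
If $q$ is the quantile function of $F\in S(\mu,\sigma)$ and $z_{a,b}\in\mathcal Z$, then
\[
\int z_{a,b}\,q\le\min\{\sigma\sqrt{ab},\,\mu b\}\le G(b)\le G(b_0).
\]
This settles (i). In case (ii), $J(I_0,F)=(1+\theta)\mu=\mu+G(\theta)$.

\emph{The left inequality in case (iii).}
Here $b^*=\theta$ and $r^2=A(\theta)/\theta$. Concavity of $A$ gives
\begin{equation}\label{eq:tangent}
A(b)\le A(\theta)\big(1+\lambda(1-b/\theta)\big),\qquad 0\le b\le\bar b .
\end{equation}
Clearly $\lambda\ge0$. If $\lambda\ge1$, then \eqref{eq:tangent} would give $b_0A(b_0)\le b_0A(\theta)(2-b_0/\theta)\le\theta A(\theta)$. This would imply $G(b_0)\le G(\theta)$, contrary to the choice of $b_0$. So $\lambda<1$.

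Put $\delta=(d^*-\mu)/\sigma$. Then $\delta>-r$, so $d^*>0$. Define
\[
h(y)=y^2-2r\delta y-r^2=(y-1)(y+r^2)-\lambda(1+r^2)y .
\]
We claim that
\begin{equation}\label{eq:key}
\int h(w/\theta)\le0\qquad\text{for all }w\in\mathcal W .
\end{equation}
Let $w=w_{z,p}$ with $z=z_{a,b}$, and put $\hat a=a/\theta$ and $\hat b=b/\theta$. By \eqref{eq:tangent},
\begin{equation}\label{eq:line}
\hat a-r^2\le\lambda r^2(1-\hat b).
\end{equation}
Let $\pi=b/(a+b)$. We have $p_z=\pi$ if $\hat b>1$, and $p_z=1$ otherwise. The integral in \eqref{eq:key} is affine in $p$ on $[0,\pi]$ and on $[\pi,p_z]$, so it suffices to check the endpoints.

At $p=0$ it equals $h(1)\le0$. At $p=1$, which requires $\hat b\le1$, it equals $\hat a\hat b-r^2\le r^2\hat b(2-\hat b)-r^2\le0$. At $p=\pi$ it equals $D/(\hat a+\hat b)$, where
\[
D=\hat b\,h(-\hat a)+\hat a\,h(1)=\hat b(1+\hat a)(\hat a-r^2)-\lambda(1+r^2)\hat a(1-\hat b).
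\]
If $\hat b<1$ and $\hat a<r^2$, then $D\le0$ directly. In the remaining cases we use \eqref{eq:line}, which gives
\[
D\le\lambda(1-\hat b)B,\qquad B=\hat b\,r^2(1+\hat a)-\hat a(1+r^2).
\]
If $\hat b<1$ and $\hat a\ge r^2$, then $B\le r^2-\hat a\le0$. If $\hat b\ge1$, then $B\ge r^2-\hat a\ge0$ by \eqref{eq:line}. So $D\le0$ in all cases, which proves \eqref{eq:key}.

By \eqref{eq:key}, every $w\in\mathcal W$ satisfies
\[
s(w)\le\frac{\theta^2r^2+\int w^2}{2\theta r}\le\theta r+\delta\,m(w).
\]
Hence $\psi(\delta)\le\theta r$. Lemma \ref{le:up} gives $V(I_{d^*})\le\mu+\sigma\theta r=\mu+G(b^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:exp}]
By Example \ref{ex:C}, $A(b)=(\nu-1-b)/\nu$ on $[0,\nu-1]$. Thus $G(b)=\mu b$ for $b\le\theta_0$, and $G(b)=\sigma\sqrt{b(\nu-1-b)/\nu}$ for $b\ge\theta_0$. It follows that $b_0=\theta_1$. For $\theta_0<\theta<\theta_1$ we have $r^2=(\nu-1-\theta)/(\nu\theta)$ and $\lambda=\theta/(\nu-1-\theta)$. Now apply Theorem \ref{th:closed}. If $\theta=\theta_0=\theta_1$, the value is $(1+\theta)\mu$, so both $d=0$ and $d=\infty$ are optimal.
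\end{proof}

\begin{proof}[Proof of Corollary \ref{co:spec}]
Let $v$ and $\delta^*$ be the stated numbers. The equation for $p_0$ says that $m(w_{z,p_0})=0$, so $\psi\ge s(w_{z,p_0})=v$. For every $p\in[0,p_z]$, on either side of $p_0$, monotonicity of $z$ gives
\[
\int w_{z,p}^2-v^2=\int_p^{p_0}(\theta-z)(\theta+z)\le\big(\theta+z(p_0)\big)\,m(w_{z,p}).
\]
Since $s(w)\le(v^2+\int w^2)/(2v)$, we conclude that $\psi(\delta^*)\le v$.
\end{proof}

\subsection*{EC.2 Proofs for Section \ref{sec:gen}}

We use two classical results.
\begin{itemize}
\item \citet{F53}: if $K$ is a compact interval, $\mathcal P$ is convex, and the real function $g(t,F)$ is continuous and convex in $t$ and concave in $F$, then $\sup_{\mathcal P}\min_Kg=\min_K\sup_{\mathcal P}g$.
\item \citet{R57}: given a distribution on $\R_+$ and finitely many integrable functions, some finitely supported distribution on $\R_+$ gives each of them the same integral.
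\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:oce}]
(i) Put $g(t,F)=t+\E^F[\ell_\theta(X-t)]$. By Jensen's inequality, $g(t,F)\ge t+\ell_\theta(\mu-t)$. This tends to $\infty$ as $|t|\to\infty$, because $\inf\ell_\theta'<1<\sup\ell_\theta'$. Also $g(\mu,F)\le\mu+\ell_\theta(0)+(1+\theta)\sigma$. So $\Phi$ and all the functions $g(\cdot,F)$ attain their minima in a common compact interval. Fan's theorem gives $\sup_F\min_tg(t,F)=\Phi(t^*)$.

Since $\ell_\theta\le\ell$ and $\ell_\theta$ is $(1+\theta)$-Lipschitz, every $I\in\mathcal I$ satisfies
\begin{equation}\label{eq:arrow}
\ell\big(x-I(x)-t\big)+(1+\theta)I(x)\ge\ell_\theta(x-t).
\end{equation}
Hence $J(I,F)\ge\min_tg(t,F)$, and $V(I)\ge\Phi(t^*)$.

If $y_\theta<\infty$, then $\Phi$ has slope $-\theta$ on $(-\infty,-y_\theta]$, so $d^*\ge0$. Whether or not $y_\theta$ is finite, \eqref{eq:arrow} is an equality for $I=I_{d^*}$ and $t=t^*$. Thus $V(I_{d^*})\le\Phi(t^*)$.

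(ii) Let $y_1=\min\{y_0,y_\theta\}$. This number is finite, since a nonconstant, nondecreasing convex function on $\R$ is unbounded above. The function $\ell_\theta'$ is convex to the left of $y_1$ and concave to its right.

Fix $t$ and $X\sim F\in S(\mu,\sigma)$. Put $c=(t+y_1)_+$, $Y=X-c$ and $f(y)=\ell_\theta(c+y-t)$. It suffices to find a two-point variable $Y'\ge-c$ with the same first two moments as $Y$ and with $\E[f(Y')]\ge\E[f(Y)]$.

Let $U_j=\E[Y_+^j]$ and $L_j=\E[Y_-^j]$ for $j=1,2$. Suppose first that $U_1L_1>0$, which forces $c>0$. By the Cauchy--Schwarz inequality, $U_1^2/U_2+L_1^2/L_2\le1$. Choose $\eta\ge0$ with
\[
\frac{(U_1+\eta)^2}{U_2}+\frac{(L_1+\eta)^2}{L_2}=1 .
\]
Let $Y'$ take the values $y_U=U_2/(U_1+\eta)$ and $y_L=-L_2/(L_1+\eta)$, with these two summands as probabilities. Passing from $Y$ to $Y'$ preserves $U_2$ and $L_2$, and adds $\eta$ to both $U_1$ and $L_1$. The first two moments are therefore unchanged. Also $y_L\ge-c$, because $L_2\le cL_1$.

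The quotient $k(y)=(f(y)-f(0))/y=\int_0^1f'(\tau y)\,\mathrm d\tau$ is concave for $y>0$ and convex for $y<0$. Let $\alpha_U+\gamma_Uy$ and $\alpha_L+\gamma_Ly$ be its supporting lines at $y_U$ and $y_L$. Since $f$ is convex, $\alpha_U\ge k(0+)\ge k(0-)\ge\alpha_L$. The function
\[
Q(y)=f(0)+\alpha_Uy_++\gamma_Uy_+^2-\alpha_Ly_-+\gamma_Ly_-^2
\]
dominates $f$ and agrees with it at $y_L$, $0$ and $y_U$. Consequently,
\[
\E[f(Y)]\le\E[Q(Y)]=\E[Q(Y')]-\eta(\alpha_U-\alpha_L)\le\E[f(Y')].
\]

If $L_1=0$, let $Y'$ equal $U_2/U_1$ with probability $U_1^2/U_2$ and $0$ otherwise. The same argument applies with $\eta=0$, using only the right half of $Q$. If $U_1=0$, then $c>0$, and we argue symmetrically with the values $-L_2/L_1\ge-c$ and $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}]
\emph{Four points suffice.}
Fix $\ell\in\Gamma$ and $F\in S(\mu,\sigma)$, and write $J_\ell$ for the objective under the OCE of $\ell$. Let $t$ minimize $t+\E^F[\ell(X\wedge d-t)]$, and put
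\[
\varphi(x)=t+\ell(x\wedge d-t)+(1+\theta)(x-d)_+ .
\]
By the first-order condition, some fixed convex combination $\xi(x)$ of the left and right derivatives of $\ell$ at $x\wedge d-t$ satisfies $\E^F[\xi(X)]=1$. By the subgradient inequality, $t$ is also a minimizer under every $H$ with $\E^H[\xi(X)]=1$. For such $H$ we have $J_\ell(I_d,H)=\E^H[\varphi(X)]$.

Richter's theorem gives a finitely supported distribution with the same integrals of $x$, $x^2$, $\xi$ and $\varphi$ as $F$. Among nonnegative weights on its support, maximize the integral of $\varphi$ while fixing those of $1$, $x$, $x^2$ and $\xi$. This linear program has an optimal vertex $H$ with at most four positive weights. Then $H\in S_4(\mu,\sigma)$ and $J(I_d,H)\ge J_\ell(I_d,H)\ge J_\ell(I_d,F)$. Taking suprema over $\ell$ and $F$ proves the identity.

\emph{Three points do not suffice.}
Take $\ell(y)=y_++(y-1)_+$, $\theta=2$, $d=5/2$, $\mu=6/5$ and $\mu^2+\sigma^2=14/5$. The choice $t=1/2$ gives, for any $F$,
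\begin{equation}\label{eq:par}
J(I_d,F)\le\E^F\Big[\tfrac12+(X-\tfrac12)_++(X-\tfrac32)_++(X-\tfrac52)_+\Big]\le\frac{1+\E^F[X^2]}2 .
\end{equation}
The second bound holds pointwise, with equality exactly on $\{0,1,2,3\}$. For a distribution with masses $p_0,\dots,p_3$ on these points, the first bound is an equality exactly when $t=1/2$ is optimal, that is, when $p_1+2p_2+2p_3=1$.

Among distributions with mean $6/5$ and second moment at most $14/5$, it follows that $J(I_d,F)\le19/10$. Equality holds if and only if $F$ is supported on $\{0,1,2,3\}$ and
\[
p_1+2p_2+2p_3=1,\qquad p_1+2p_2+3p_3=\tfrac65,\qquad p_1+4p_2+9p_3=\tfrac{14}5 .
\]
The only solution is $(p_0,p_1,p_2,p_3)=(\frac25,\frac15,\frac15,\frac15)$. In particular, $V(I_d)=19/10$.

Suppose that $J(I_d,H_n)\to19/10$ for some $H_n\in S_3(\mu,\sigma)$. The second moments are bounded, so a subsequence converges in the $1$-Wasserstein distance. Its limit $H$ has at most three support points, mean $6/5$ and second moment at most $14/5$. Since $\ell$ is Lipschitz, $J(I_d,\cdot)$ is continuous in this distance. Hence $J(I_d,H)=19/10$, which is impossible because the unique maximizer has four support points.
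\end{proof}

\end{document}
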